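# Guided Policy Search Converges in Nonlinear Non-Cooperative Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient play in a non-cooperative dynamic game can cycle or diverge. Li, Qu, Choi, Sojoudi and Tomlin proved that a large enough penalty for leaving a stabilizing guide restores local stability in linear quadratic (LQ) games with linear policies. We extend their theorem to real-analytic nonlinear games, with no parametrization of the policies, on any compact part of the guide's basin of attraction. Above an explicit guidance weight, the policies converge exponentially to an exact feedback Nash equilibrium of the guided game, and every iterate is stabilizing. We bound the bias from both sides and also treat guides that are recomputed during training. For LQ games we determine the worst-case guidance weight up to an absolute constant. Two counterexamples show that analytic data cannot be replaced by $C^\infty$ data, and that no weight gives convergence to one equilibrium from all stabilizing policies.

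## I. Introduction

In a non-cooperative dynamic game, several agents steer one system while each minimizes its own cost [2]. Multi-agent policy gradient (MA-PG) methods let all agents descend their costs at once. These updates need not converge, even near a Nash equilibrium of an LQ game [3].

Li et al. [1] proposed charging each agent, with weight $\rho$, for deviating from a model-based guide. Their main result [1, Proposition 1] concerns LQ games with linear policies. It shows that the guided game has a locally stable equilibrium for all large $\rho$. The required weight and the region of convergence are not quantified, and the bias estimate involves the unknown guided equilibrium. Their algorithm, multi-agent guided policy search (MA-GPS), is designed for nonlinear games, where they support it by experiments and suggest that the theory may extend. This leaves a question: *does guidance stabilize MA-PG when the game and the policies are nonlinear, and how much guidance is needed?*

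The finite-dimensional argument of [1] does not carry over. An agent's gradient involves the derivative of its value function, and hence the derivatives of the other agents' policies. Each update therefore loses one derivative, however large $\rho$ is. We show that this loss can cause divergence. We also show that it can be overcome for analytic data, because a stabilizing guide maps a suitable complex neighborhood of the relevant states strictly into itself.

Our contributions are:

1. For analytic nonlinear games, we prove exponential convergence of guided MA-PG with an explicit threshold, rate and region of convergence. The limit is an equilibrium against all deviations, and its bias obeys a priori upper and lower bounds (Theorem 1).
2. In the setting of [1, Proposition 1], we give a threshold that is optimal up to an absolute constant. It does not depend on the dimensions or on the initial state distribution (Theorem 2).
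3. We prove convergence for guides that depend on the current policy (Theorem 3). Near a stabilized operating point, this covers guidance by local LQ games (Corollary 1).
4. We show that convergence fails for $C^\infty$ games, and that it cannot be made global even in LQ games (Propositions 1 and 2).

## II. Related works

**Policy gradients in LQ games.** Policy gradient converges globally for one agent [4] but can fail for several [3]. For finite horizons, convergence is known under sufficient noise [5] or entropy regularization [6]. The latter result rests on a contraction above a threshold linear in the number of agents. For infinite horizons, Thömmes et al. [7] compute the game Hessian and give local stability tests to be evaluated at an equilibrium. Theorem 2 uses only data of the guide, also proves existence, and has a matching lower bound. Its eigenvalue step is a block Gershgorin argument, as in [7].

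**Nonlinear feedback equilibria.** In continuous time, Bressan and Nguyen [8] construct equilibria for nonlinear perturbations of scalar LQ games. Bressan and Wang [9] show that best replies can be stable among affine feedbacks and unstable among nonlinear ones. This is the closest precedent for our Proposition 1. Judd [10] studies a related functional equation, for quasi-hyperbolic discounting, by perturbation in a function space. Contraction arguments give equilibria in finite-state games with a small time step [11], where no derivative is lost. Our games need not be close to an LQ game. The principle that a holomorphic map of a bounded domain strictly into itself is a contraction is classical [12], and we use it through Cauchy estimates.

**Model-based guidance.** Guided policy search is due to Levine and Koltun [13]. The guided game studied here is due to [1], as is the use of local LQ games [14] to generate the guide.

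## III. Background: non-cooperative dynamic games

### A. Problem settings

Agents $i\in[N]$ choose controls $u^i_t\in\mathbb R^{m_i}$, which form the joint control $u_t\in\mathbb R^m$. The state $x_t\in\mathbb R^n$ and the cost of agent $i$ are given by

$$x_{t+1}=f(x_t,u_t),\qquad \sum_{t\ge0}\gamma^t c^i(x_t,u_t),\qquad \gamma\in(0,1]. \tag{1}$$

Given a guide $\check\pi$ and matrices $R^i\succ0$, the *guided game* has stage costs

$$\hat c^i_\rho(x,u)=c^i(x,u)+\rho\,(u^i-\check\pi^i(x))^\top R^i(u^i-\check\pi^i(x)). \tag{2}$$

A policy profile $\pi$ is a *feedback Nash equilibrium on* $S\subset\mathbb R^n$ if, from every $x_0\in S$, no agent can lower its cost by any control sequence while the others keep their feedback policies.

Let $\hat V^{i,\pi}$ be the guided value function of agent $i$. The MA-PG update is

$$\pi^i(x)\leftarrow\pi^i(x)-\eta\,(R^i)^{-1}\nabla_{u^i}\big[\hat c^i_\rho(x,u)+\gamma\hat V^{i,\pi}(f(x,u))\big]_{u=\pi(x)}. \tag{3}$$

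For $R^i=I$, this is the actor step of [1, Algorithm 1] with an exact critic and one free action per state.

**Assumption 1.** The maps $f$, $c^i$ and $\check\pi$ are real-analytic, and $c^i\ge0$. The map $F(x)=f(x,\check\pi(x))$ fixes $0$, and $DF(0)$ has spectral radius less than one. If $\gamma=1$, then $c^i(0,\check\pi(0))=0$ for all $i$.

No convexity, monotonicity or potential structure is assumed. The original game need not have an equilibrium.

### B. Non-cooperative linear quadratic games

The setting of [1, Proposition 1] is

$$f=Ax+\sum_iB^iu^i,\quad c^i=x^\top Q^ix+u^{i\top}R^iu^i,\quad \gamma=1,\quad \check\pi^i(x)=-\check K^ix, \tag{4}$$

with $Q^i\succ0$, a stabilizing $\check K$, and $\Sigma_0=\mathbb E[x_0x_0^\top]\succ0$. It satisfies Assumption 1.

For a stabilizing gain $K$, write $\bar A_K=A-\sum_iB^iK^i$, $\Sigma_K=\mathbb E\sum_tx_tx_t^\top$ and $\hat V^{i,K}(x)=x^\top\hat P^i_Kx$. The expected guided cost has gradient [1, Appendix]

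$$\nabla_{K^i}\hat J^i_\rho=2\big((1+\rho)R^iK^i-\rho R^i\check K^i-B^{i\top}\hat P^i_K\bar A_K\big)\Sigma_K. \tag{5}$$

A stabilizing $K$ is an equilibrium exactly when (5) vanishes for all $i$. Necessity is clear. Conversely, completing the square shows that $\hat V^{i,K}$ solves agent $i$'s Bellman equation, and every deviation of finite cost drives the state to $0$.

On linear policies, (3) is the natural gradient step $K^i\leftarrow K^i-\eta(R^i)^{-1}(\nabla_{K^i}\hat J^i_\rho)\Sigma_K^{-1}$. Theorem 2 treats both this step and the plain gradient step analyzed in [1].

## IV. Analysis: Stability and bias of guided policy optimization

### A. Nonlinear games

We measure controls from the guide by $v^i=(R^i)^{1/2}(u^i-\check\pi^i(x))$. In these coordinates, write $g(x,v)$ for the dynamics, $\ell^i(x,v)$ for the cost $c^i$, and $v=\delta(x)$ for a policy. The guide is $\delta=0$, and the guided stage cost is $\ell^i+\rho|v^i|^2$. Here $|\cdot|$ is the Euclidean norm. Put $|v|_\infty=\max_i|v^i|$ and $D_r=\{v\in\mathbb C^m:|v|_\infty<r\}$.

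Let $\Omega\subset\mathbb C^n$ be a bounded open set containing $0$, each of whose components meets $\mathbb R^n$. Put $\Omega_{\mathbb R}=\Omega\cap\mathbb R^n$. Let $\mathcal H$ be the Banach space of bounded holomorphic functions on $\Omega$ with the supremum norm. When $\gamma=1$, we also require these functions to vanish at $0$.

For $\delta\in\mathcal H^m$, put $\|\delta\|=\sup_\Omega|\delta|_\infty$ and $G_\delta(x)=g(x,\delta(x))$. Call $\delta$ *real* if it is real on $\Omega_{\mathbb R}$, and let $\mathcal B_s$ be the set of real $\delta$ with $\|\delta\|\le s$.

**Definition 1.** The set $\Omega$ is a *trapping region* with constants $r,C>0$ and $H\ge1$ if the following hold.

- **(T1)** The maps $g$ and $\ell^i$ extend holomorphically to $\Omega\times D_r$. On this set $|\ell^i|\le C$, and $g$ takes values in a compact subset of $\Omega$.
- **(T2)** For each $\delta\in\mathcal H^m$ with $\|\delta\|<r$, the iterates $G_\delta^t$ converge to a constant, exponentially and uniformly on $\Omega$. Moreover, $\sum_{t\ge0}\gamma^t\|\phi\circ G^t_\delta\|\le H\|\phi\|$ for all $\phi\in\mathcal H$.

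Thus $r$ is a stability margin of the guide, $C$ is a cost scale, and $H$ is an effective horizon. None of them depends on $\rho$.

Let $U^i_\delta$ be the unguided value function of agent $i$. The unguided pseudo-gradient is

$$w^i(\delta)(x)=\nabla_{v^i}\big[\ell^i(x,v)+\gamma U^i_\delta(g(x,v))\big]_{v=\delta(x)}. \tag{6}$$

The number $\epsilon=\|w(0)\|$ measures how badly the guide violates the Nash conditions.

**Theorem 1.** *Under Assumption 1, every compact subset of the basin of attraction of $0$ under $F$ lies in a trapping region. Fix any trapping region, and set*

$$L=\frac{16HC}{r^2},\qquad s=\frac r{16H},\qquad \rho_\star=\max\Big\{2L,\frac\epsilon s\Big\}\le\frac{32H^2C}{r^2}. \tag{7}$$

*For every $\rho\ge\rho_\star$, the following hold.*

1. *The ball $\mathcal B_s$ contains exactly one feedback Nash equilibrium $\hat\delta$ of the guided game on $\Omega_{\mathbb R}$. It is an equilibrium however the policies are extended outside $\Omega_{\mathbb R}$.*

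2. *Run (3) from any $\delta_0\in\mathcal B_s$. The agents may use different, time-varying step sizes in $[\eta,1/(2\rho)]$, where $\eta>0$. Each update may contain a real additive error in $\mathcal H^m$ of norm at most $\xi\le\eta\rho s/4$. Then all iterates lie in $\mathcal B_s$, so they are stabilizing in the sense of (T2), and*
$$\|\delta_k-\hat\delta\|\le(1-\eta\rho)^k\|\delta_0-\hat\delta\|+\frac{\xi}{\eta\rho}. \tag{8}$$

3. *The guided equilibrium satisfies*
$$\Big\|\hat\delta+\frac{w(0)}{2\rho}\Big\|\le\frac{\epsilon\rho_\star}{3\rho^2}. \tag{9}$$
*If $\delta^*\in\mathcal H^m$ is any feedback Nash equilibrium of the original game on $\Omega_{\mathbb R}$, then*
$$\Big(1-\frac L\rho\Big)\|\delta^*\|\le\|\hat\delta-\delta^*\|\le\Big(1+\frac L\rho\Big)\|\delta^*\|. \tag{10}$$

*Proof.* See the Appendix. ∎

With $\eta=1/(2\rho)$ and exact updates, each step at least halves the error. The region of convergence does not shrink as $\rho$ grows.

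In (10), $\|\delta^*\|$ is the distance from the guide to the true equilibrium. The bound therefore controls the bias by the error of the guide alone. It also shows that a fixed, heavily weighted guide can have at most a fraction $L/\rho$ of its error corrected.

For the LQ game (4), update (3) preserves linear policies. Hence $\hat\delta$ is linear, and (10) applies to every linear equilibrium of the original game.

### B. The optimal guidance weight in LQ games

For (4), assume that some $B^i\ne0$. Put $F=\bar A_{\check K}$ and

$$\Lambda=\max\Big\{\Big\|\sum_{t\ge0}(F^t)^\top F^t\Big\|_2,\ \Big\|\sum_{t\ge0}F^t(F^t)^\top\Big\|_2\Big\},$$

$$b=\max_i\|B^i(R^i)^{-1/2}\|_2,\qquad q=\max_i\|Q^i+\check K^{i\top}R^i\check K^i\|_2 .$$

Let $\mathcal K_0$ be the set of gains with $\max_i\|(R^i)^{1/2}(K^i-\check K^i)\|_2\le1/(20N\Lambda b)$.

**Theorem 2.** *If $1+\rho\ge125N\max\{1,\Lambda^2b^2q\}$, then the following hold.*

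1. *All gains in $\mathcal K_0$ are stabilizing, and exactly one of them, $\hat K$, is an equilibrium of the guided game. For $0<\eta\le1/(2+2\rho)$, update (3) maps $\mathcal K_0$ into itself and converges to $\hat K$ with contraction factor $1-\eta(1+\rho)$.*

2. *Every eigenvalue $\lambda$ of the Jacobian of the pseudo-gradient (5) at $\hat K$ satisfies*
$$\operatorname{Re}\lambda\ge(1+\rho)\,\lambda_{\min}(\Sigma_0)\min_i\lambda_{\min}(R^i).$$

*Conversely, let $N$ be even, $\Lambda\ge2$ and $b,q>0$. There is a game with two states and these constants whose guide is an exact equilibrium for every $\rho\ge0$, yet the Jacobian at the guide has a negative eigenvalue whenever $1+\rho\le N\Lambda^2b^2q/5$.*

*Proof.* See the Appendix. ∎

When $\Lambda^2b^2q\ge1$, the unspecified threshold in [1, Proposition 1] is therefore $1+\rho=\Theta(N\Lambda^2b^2q)$ in the worst case. Even a perfect guide can need this much weight.

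## V. Guiding multi-agent policy gradient with a moving guide

MA-GPS recomputes its guide from the current policy. We describe this by a rule $\mathcal P$. At iteration $k$, update (3) is applied to the stage costs $\ell^i+\rho|v^i-p^i(x)|^2$, with $p=\mathcal P(\delta_k)$.

**Theorem 3.** *Under Assumption 1, fix a trapping region, $\mu\in(0,1]$ and $0<s'\le\mu r/(64H)$. Let $\mathcal P$ map $\mathcal B_{s'}$ to real elements of $\mathcal H^m$, with Lipschitz constant $1-\mu$ and $\|\mathcal P(0)\|\le\mu s'/8$. Let $\rho\ge4HC/(\mu rs')$ and $0<\eta\le1/(2\rho)$. Then the following hold.*

1. *From every $\delta_0\in\mathcal B_{s'}$, the iterates stay in $\mathcal B_{s'}$ and converge to the same limit $\hat\delta$, with contraction factor $1-\mu\eta\rho$.*
2. *The limit is a feedback Nash equilibrium on $\Omega_{\mathbb R}$ of the game guided by $\mathcal P(\hat\delta)$.*
3. *If $\mathcal P$ fixes an equilibrium $\delta^*\in\mathcal B_{s'}$ of the original game, then $\hat\delta=\delta^*$.*

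We apply this to *local LQ guidance*. From a state $x$, roll out the current policy to obtain $(\bar x_t,\bar u_t)_{t=0}^T$. Expand the dynamics to first order and the costs to second order along this rollout. Let $u_0^*$ be the first feedback Nash control of the resulting LQ game at zero initial deviation. The guide at $x$ is $\bar u_0+u_0^*$. When each cost is a state term plus an own-control term, this is the rule of [1, Section V-A].

**Corollary 1.** *Let $f$ and $c^i\ge0$ be real-analytic, with $f(0,0)=0$ and $c^i(0,0)=0$. Suppose that the backward recursion of the LQ game along the zero rollout has invertible stage equations and positive definite own-control Hessians. Suppose also that its first gain $K_T$ stabilizes the linearization of $f$.*

*Then, with base guide $\check\pi(x)=-K_Tx$, local LQ guidance satisfies the hypotheses of Theorem 3 with $\mu=1/2$ on some trapping region around the origin.*

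Both proofs are in the Appendix.

## VI. Counterexamples

**1) Smooth data are not enough.** Consider two agents with a scalar state, $\gamma=1$, $R^i=1$, and

$$x_{t+1}=\tfrac32x_t+u_t^1+u_t^2,\qquad c^i=\tfrac12x^2+(u^i)^2+h(x),\qquad \check\pi^i(x)=-\tfrac12x .$$

The guide is globally stabilizing. For $h=0$ it is an exact equilibrium.

**Proposition 1.** *There are a compactly supported $C^\infty$ function $h\ge0$ and points $y_j\in(1/2,1)$ with the following property. For every $\rho\ge0$ and every $\eta>0$, the iterates of (3) started at the guide satisfy*

$$|\pi^i_j(y_j)-\check\pi^i(y_j)|\ge\eta^j2^{j^2}$$

*for all large even $j$. The function $h$ can be made arbitrarily small in any prescribed $C^k$ norm.*

A single smooth game thus defeats every weight and every step size.

**2) Convergence cannot be global.** In (4), take $N=2$, $Q^i=\Sigma_0=I$, $R^i=1$ and

$$A=\begin{bmatrix}2&-2\\2&-2\end{bmatrix},\qquad B^1=\begin{bmatrix}1\\4/3\end{bmatrix},\qquad B^2=\begin{bmatrix}4/3\\1\end{bmatrix}.$$

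Since $A^2=0$, the guide $\check K=0$ is stabilizing.

**Proposition 2.** *For all large $\rho$, this guided game has a second stabilizing equilibrium, which tends to $K^1=(3/2,0)$, $K^2=(0,-3/2)$ as $\rho\to\infty$. The Jacobian of (5) there has an eigenvalue with negative real part.*

In the limiting profile, each agent's feedback alone destabilizes the system, so neither can return to the guide. The uniqueness and stability statements in [1, Proposition 1] and in Theorems 1 and 2 must therefore refer to the equilibrium near the guide.

## VII. Conclusion

Guidance stabilizes multi-agent policy gradient in analytic nonlinear games, with explicit bounds on the weight, rate and bias. The LQ threshold is optimal up to a constant. We do not claim the same for the nonlinear threshold (7).

Our nonlinear results concern the update in function space. They cover approximate actors and critics only through the error term in (8). Bounding that term for networks trained on samples remains open.

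## Appendix

### A. Three lemmas

Assumption 1 is in force throughout this subsection.

**Lemma 1.** *Every compact subset $X$ of the basin of attraction of $0$ lies in a trapping region.*

*Proof.* The maps $g$ and $\ell^i$ extend holomorphically to an open set $\mathcal U\subset\mathbb C^{n+m}$ containing $\mathbb R^{n+m}$. Choose a norm $|\cdot|_*$ on $\mathbb C^n$, numbers $\theta_0<\theta<1$, and a ball $O=\{|x|_*<a\}$ such that $\bar O\times\{0\}\subset\mathcal U$ and $\|DF\|_*\le\theta_0$ on $\bar O$. Then $F(\bar O)\subset\theta_0\bar O$. By compactness, $F^\tau(X)\subset O$ for some $\tau$.

Put $O_\tau=O$. For $t=\tau-1,\dots,0$, let $O_t$ be the set of complex points at distance less than $a_t$ from $F^t(X)$. Choose $a_t>0$ so small that $\bar O_t\times\{0\}\subset\mathcal U$ and $F(\bar O_t)\subset O_{t+1}$. Let $\Omega=\bigcup_tO_t$. It contains $X$ and is a union of balls with real centers.

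For small $r$, compactness gives $\bar\Omega\times\bar D_r\subset\mathcal U$ and

$$g(\bar O_t\times\bar D_r)\subset O_{t+1}\quad(t<\tau),\qquad g(\bar O\times\bar D_r)\subset\theta O .$$

This proves (T1).

If $\|\delta\|<r$, Cauchy's estimate gives $|D\delta(x)y|_\infty\le r|y|_*/((1-\theta)a)$ for $x\in\theta\bar O$. Hence $DG_\delta-DF$ tends to zero on $\theta\bar O$ as $r\to0$, uniformly in $\delta$. After decreasing $r$, every such $G_\delta$ is a $\theta$-contraction of $\theta\bar O$. All trajectories enter this ball by time $\tau+1$, which proves the convergence in (T2).

For $\gamma<1$, take $H=1/(1-\gamma)$. For $\gamma=1$, the fixed point is $0$, so $|G_\delta^t(x)|_*\le a\theta^{t-\tau}$ for $t\ge\tau$. The Schwarz lemma gives $|\phi(y)|\le\|\phi\|\,|y|_*/a$ on $O$. Thus $H=\tau+1/(1-\theta)$ works. ∎

Now fix a trapping region. For $\delta,e\in\mathcal H^m$ with $\|\delta\|<r$, put

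$$U^i_\delta=\sum_{t\ge0}\gamma^t\,\ell^i(\cdot,\delta(\cdot))\circ G^t_\delta,\qquad W^i_{\delta,e}=\sum_{t\ge0}\gamma^t\,(e^{i\top}e^i)\circ G^t_\delta,$$

$$z^i(\delta,e)(x)=\nabla_{v^i}\big[\gamma W^i_{\delta,e}(g(x,v))\big]_{v=\delta(x)} .$$

The transpose carries no complex conjugation. With the guide at $p$ and $e=\delta-p$, the guided value is $U^i_\delta+\rho W^i_{\delta,e}$. Update (3) becomes $\delta\leftarrow\delta-\eta\hat w$, where

$$\hat w=w(\delta)+\rho\,\big(2e+z(\delta,e)\big). \tag{11}$$

**Lemma 2.** *The functions $w(\delta)$ and $z(\delta,e)$ lie in $\mathcal H^m$, and are real when $\delta$ and $e$ are real. Moreover:*

1. *$\|w(0)\|\le2HC/r$, and $w$ is $L$-Lipschitz on $\{\|\delta\|\le r/4\}$.*
2. *$\|z(\delta,e)\|\le2H\|e\|^2/r$ whenever $\|\delta\|\le r/2$.*
3. *Let $0<a\le r/4$ and $\beta>0$. For the norm $\max\{\|\delta\|,\|e\|/\beta\}$, the map $z$ is $(8\beta^2Ha/r)$-Lipschitz on the ball of radius $a$.*

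*Proof.* By (T2), $\|U^i_\delta\|\le HC$ and $\|W^i_{\delta,e}\|\le H\|e\|^2$. The same bounds hold for the partial sums.

Let $(\delta,e)$ depend affinely on a complex parameter $\zeta$. The partial sums are holomorphic in $(\zeta,x)$, locally uniformly bounded, and pointwise convergent. By Montel's theorem, their limits are holomorphic in $(\zeta,x)$. The same then holds for $w(\delta)(x)$ and $z(\delta,e)(x)$.

Real policies have real trajectories from real states, so they give real $w$ and $z$. If $\gamma=1$, the origin minimizes $\ell^i$, so $\nabla\ell^i(0,0)=0$. Every term of both series then has zero gradient at $0$. Hence $w(\delta)$ and $z(\delta,e)$ vanish at $0$.

The brackets defining $w^i$ and $z^i$ are holomorphic in $v\in D_r$ and bounded by $2HC$ and $H\|e\|^2$, respectively. Cauchy's estimate in $v^i$ gives

$$\|w(\delta)\|\le\frac{2HC}{r-\|\delta\|},\qquad\|z(\delta,e)\|\le\frac{H\|e\|^2}{r-\|\delta\|}.$$

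This proves the two size bounds.

For the Lipschitz bounds, apply Cauchy's estimate in $\zeta$. Since $\|w\|\le4HC/r$ on the ball of radius $r/2$, its derivatives in unit directions on the ball of radius $r/4$ are at most $16HC/r^2$. Since $\|z\|\le8\beta^2Ha^2/r$ on the ball of radius $2a$, its derivatives in unit directions on the ball of radius $a$ are at most $8\beta^2Ha/r$. Integrating along segments completes the proof. ∎

**Lemma 3.** *Let $\delta,p\in\mathcal H^m$ be real, with $\|\delta\|<r$. Consider the game with stage costs $\ell^i+\rho|v^i-p^i(x)|^2$, where $\rho\ge0$.*

1. *If $\delta$ is a feedback Nash equilibrium on $\Omega_{\mathbb R}$, then $\hat w=0$.*
2. *Suppose that $\hat w=0$, that $\rho\ge32HC/r^2$, and that $\|\delta\|,\|p\|,\|\delta-p\|\le r/(16H)$. Then $\delta$ is a feedback Nash equilibrium on $\Omega_{\mathbb R}$, for any extension of $\delta$ and $p$ outside $\Omega_{\mathbb R}$.*

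*Proof.* **1)** One-step deviations show that $\hat w$ vanishes on $\Omega_{\mathbb R}$. Each component of $\Omega$ meets $\mathbb R^n$, so the identity theorem gives $\hat w=0$.

**2)** Fix $i$. Put $V=U^i_\delta+\rho W^i_{\delta,\delta-p}$ and $S=\ell^i+\gamma V\circ g$. Both are bounded in modulus by

$$2HC+\rho H\|\delta-p\|^2\le\rho r^2\big(\tfrac1{16}+\tfrac1{256}\big)\le\tfrac18\rho r^2 .$$

Fix $x\in\Omega_{\mathbb R}$ and $v^{-i}=\delta^{-i}(x)$. On $|v^i|\le r/2$, Cauchy's estimate bounds the second derivatives of $S$ in unit directions by $2(\rho r^2/8)/(r/2)^2=\rho$. So $S+\rho|v^i-p^i(x)|^2$ is convex on this real ball. Its critical point $\delta^i(x)$ is a minimizer, with value $V(x)$. Therefore

$$V(x)\le\ell^i(x,v)+\rho|v^i-p^i(x)|^2+\gamma V(g(x,v))\qquad\text{if }|v^i|\le r/2. \tag{12}$$

If $|v^i|>r/2$, the stage cost alone is at least $\rho(7r/16)^2>\rho r^2/8\ge V(x)$.

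Now take any control sequence of agent $i$ from $x_0\in\Omega_{\mathbb R}$. Suppose that $|v^i_t|>r/2$ at some first time $t_0$. The state lies in $\Omega_{\mathbb R}$ up to and including that time. Sum (12) over $t<t_0$ and use the stage cost bound at $t_0$. All later costs are nonnegative, so the total cost is at least $V(x_0)$.

Otherwise (12) holds at all times, and it suffices to show that $\gamma^tV(x_t)\to0$ when the total cost is finite. This is clear for $\gamma<1$.

For $\gamma=1$, finite cost gives $v^i_t-p^i(x_t)\to0$. Let $G$ be the closed-loop map of $(p^i,\delta^{-i})$. The states remain in a compact subset of $\Omega$, so uniform continuity gives $x_{t+k}-G^k(x_t)\to0$ as $t\to\infty$, for each $k$. By (T2), $G^k\to0$ uniformly. Hence $x_t\to0$ and $V(x_t)\to0$. ∎

### B. Proof of Theorem 1

Lemma 1 supplies the trapping region. Lemma 2 gives $\epsilon\le2HC/r$, and hence the inequality in (7). Define

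$$\Phi(\delta)=-\tfrac12z(\delta,\delta)-\frac{w(\delta)}{2\rho},$$

so that $\hat w=2\rho(\delta-\Phi(\delta))$. By Lemma 2 with $\beta=1$, the Lipschitz constant of $\Phi$ on $\mathcal B_s$ is at most $4Hs/r+L/(2\rho)\le1/2$. For $\delta\in\mathcal B_s$, we also have

$$\|\Phi(\delta)\|\le\frac{Hs^2}r+\frac{\epsilon+Ls}{2\rho}\le\frac s{16}+\frac s2+\frac s4=\frac{13s}{16}.$$

**1)** By Banach's theorem, $\Phi$ has a unique fixed point $\hat\delta$ in $\mathcal B_s$. By Lemma 3 with $p=0$, the fixed points in $\mathcal B_s$ are exactly the equilibria in $\mathcal B_s$.

**2)** Up to its error, the update of agent $i$ is $\delta^i_{k+1}=(1-a)\delta^i_k+a\Phi^i(\delta_k)$ for some $a\in[2\eta\rho,1]$. If $\delta_k\in\mathcal B_s$, then

$$\|\delta^i_{k+1}\|\le s-\tfrac3{16}as+\xi\le s,\qquad \|\delta^i_{k+1}-\hat\delta^i\|\le\big(1-\tfrac a2\big)\|\delta_k-\hat\delta\|+\xi .$$

Taking the maximum over $i$ and iterating gives (8).

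**3)** The contraction gives $\|\hat\delta\|\le2\|\Phi(0)\|=\epsilon/\rho$. By Lemma 2,

$$\|\hat\delta-\Phi(0)\|\le\frac{H\|\hat\delta\|^2}r+\frac{L\|\hat\delta\|}{2\rho}\le\frac\epsilon{\rho^2}\Big(\frac{\rho_\star}{16}+\frac{\rho_\star}4\Big),$$

which proves (9).

If $\|\delta^*\|\le r/4$, Lemma 3 with weight zero gives $w(\delta^*)=0$, so $\epsilon\le L\|\delta^*\|$. If $\|\delta^*\|>r/4$, the same inequality follows from $\epsilon\le2HC/r$. In both cases $\|\hat\delta\|\le(L/\rho)\|\delta^*\|$, and the triangle inequality gives (10). ∎

### C. Proof of Theorem 2

Put $\bar\rho=1+\rho$, $\sigma=\max\{1,\Lambda b\sqrt q\}$ and $s_0=1/(20N\Lambda b)$. Use the coordinates

$$\Delta^i=(R^i)^{1/2}(\check K^i-K^i),\qquad\tilde B^i=B^i(R^i)^{-1/2},\qquad\tilde K^i=(R^i)^{1/2}\check K^i .$$

On $\mathcal K_0$, the closed-loop matrix $G=F+\sum_i\tilde B^i\Delta^i$ satisfies $\|G-F\|_2\le1/(20\Lambda)$. Let $Y=\sum_t(F^t)^\top F^t$. Since $F^\top YF=Y-I$ and $1\le\|Y\|_2\le\Lambda$,

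$$G^\top YG\preceq Y-I+\big(\tfrac1{10}+\tfrac1{400}\big)I\preceq Y-\tfrac12I .$$

Thus $G$ is stable and $\sum_t(G^t)^\top G^t\preceq2\Lambda I$. Likewise $\sum_tG^t(G^t)^\top\preceq2\Lambda I$.

Define $\mathcal L(Z)=\sum_t(G^t)^\top ZG^t$. For complex $Z$,

$$\|\mathcal L(Z)G^j\|\le2\Lambda\|Z\|,\qquad j=0,1, \tag{13}$$

in both the spectral and the Frobenius norm. For the spectral norm, apply Cauchy–Schwarz to $\sum_t\langle G^ty,ZG^{t+j}x\rangle$. For the Frobenius norm, apply it to $\sum_t\langle G^tZ',ZG^{t+j}\rangle$, with $Z'$ a test matrix.

The guided value matrix is $P^i=\mathcal L(M^i)$, where

$$M^i=Q^i+(\tilde K^i-\Delta^i)^\top(\tilde K^i-\Delta^i)+\rho\,\Delta^{i\top}\Delta^i .$$

Since $\|M^i\|_2\le2(q+\bar\rho s_0^2)$, both $\|P^i\|_2$ and $\|P^iG\|_2$ are at most $\bar p=4\Lambda(q+\bar\rho s_0^2)$. Put $\Psi^i(\Delta)=(\tilde K^i-\tilde B^{i\top}P^iG)/\bar\rho$. Then (5) reads

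$$\nabla_{K^i}\hat J^i_\rho=-2\bar\rho\,(R^i)^{1/2}(\Delta^i-\Psi^i(\Delta))\,\Sigma_K .$$

**1)** The map $\Psi$ preserves $\mathcal K_0$, because

$$\frac{\bar\rho\|\Psi^i\|_2}{s_0}\le\frac{\sqrt q+b\bar p}{s_0}\le100N\sigma^2+\frac{\bar\rho}5\le\bar\rho .$$

Its derivative in a real or complex direction $Z=(Z^i)_i$ is given by

$$\bar\rho\,d\Psi^i=-\tilde B^{i\top}\Big(P^i\,dG+\mathcal L\big(dM^i+dG^\top P^iG+G^\top P^i\,dG\big)G\Big). \tag{14}$$

If $\max_i\|Z^i\|_F=1$, then $\|dG\|_F\le Nb$ and $\|dM^i\|_F\le2(\sqrt q+\bar\rho s_0)$. By (13),

$$\bar\rho\|d\Psi^i\|_F\le5N\Lambda b^2\bar p+4\sigma+4\Lambda b\bar\rho s_0\le24N\sigma^2+\frac{\bar\rho}4\le\frac{\bar\rho}2 .$$

So $\Psi$ is a $\frac12$-contraction of the convex set $\mathcal K_0$ in the norm $\max_i\|\cdot\|_F$. Its unique fixed point is the unique equilibrium there. Update (3) is $\Delta\leftarrow(1-2\eta\bar\rho)\Delta+2\eta\bar\rho\Psi(\Delta)$, which gives the stated rate.

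**2)** In these coordinates, an eigenpair $(\lambda,Z)$ of the Jacobian satisfies

$$\lambda\,(R^i)^{-1}Z^i\Sigma_{\hat K}^{-1}=2\bar\rho\,(Z^i-d\Psi^i[Z])\qquad\text{for all }i.$$

Choose $i$ maximizing $\|Z^i\|_F$, and take the inner product with $Z^i$. The right side has real part at least $\bar\rho\|Z^i\|_F^2$. The left side is $\lambda$ times a positive number that is at most $\|Z^i\|_F^2/(\lambda_{\min}(R^i)\lambda_{\min}(\Sigma_0))$. This proves the bound.

**Converse.** Let $\varphi=\sqrt{1-1/\Lambda}$, $R^i=1$ and $\Sigma_0=I$, and let $\nu>0$ be small. Split the agents into two equal groups:

- In the first, take $B^i=b\mathbf e_1$ and $P^i=\operatorname{diag}(\nu,\Lambda q)$.
- In the second, take $B^i=b\mathbf e_2$ and $P^i=\operatorname{diag}(\Lambda q,\nu)$.

Define

$$\check K^i=\varphi B^{i\top}P^i,\qquad Q^i=P^i/\Lambda-\check K^{i\top}\check K^i,\qquad A=\varphi I+\sum_iB^i\check K^i .$$

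For small $\nu$, we have $Q^i\succ0$, and the game has the constants $\Lambda,b,q$. At the guide, $G=\varphi I$, the operator $\mathcal L$ is multiplication by $\Lambda$, and the value matrices are the $P^i$. Thus $\Psi(0)=0$, and the guide is an equilibrium for every $\rho$.

Take $Z^i=\mathbf e_2^\top$ in the first group and $Z^i=-\mathbf e_1^\top$ in the second. Then $dG=\frac{Nb}2(\mathbf e_1\mathbf e_2^\top-\mathbf e_2\mathbf e_1^\top)$. Substitution in (14) gives $\bar\rho\,d\Psi[Z]=\omega Z$, where

$$\omega=\tfrac N2\varphi^2\Lambda^2b^2q-\nu b^2\Big(\tfrac N2+\big(\tfrac N2-1\big)\Lambda\varphi^2\Big).$$

Since $\Sigma_{\check K}=\Lambda I$, the Jacobian has the eigenvalue $2\Lambda(\bar\rho-\omega)$. As $\varphi^2\ge1/2$, we have $\omega>N\Lambda^2b^2q/5$ for small $\nu$. ∎

### D. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* On $\mathcal B_{s'}$ we have $\|\mathcal P(\delta)\|\le s'$. Thus $e(\delta)=\delta-\mathcal P(\delta)$ has norm at most $2s'$, and it is $2$-Lipschitz. By (11), the update is $\delta\leftarrow(1-2\eta\rho)\delta+2\eta\rho\Phi(\delta)$, where now

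$$\Phi(\delta)=\mathcal P(\delta)-\tfrac12z(\delta,e(\delta))-\frac{w(\delta)}{2\rho}.$$

Lemma 2 with $\beta=2$ gives

$$\operatorname{Lip}\Phi\le1-\mu+\frac{16Hs'}r+\frac{2\mu s'}r\le1-\frac\mu2,$$

$$\|\Phi(0)\|\le\frac{\mu s'}8+\frac Hr\Big(\frac{\mu s'}8\Big)^2+\frac{\mu s'}4\le\frac{\mu s'}2 .$$

So $\Phi$ is a contraction of $\mathcal B_{s'}$, and item 1 follows. Item 2 is Lemma 3 with $p=\mathcal P(\hat\delta)$. In item 3, we have $e(\delta^*)=0$ and $w(\delta^*)=0$, so $\delta^*$ is the fixed point of $\Phi$. ∎

*Proof of Corollary 1.* The control $u_0^*$ is linear in the cost gradients along the rollout. Its coefficients are rational functions of the Jacobians and Hessians, and they are regular at the zero rollout. Hence the guide is an analytic function $\Theta(x,\bar u)$ near $0$, where $\bar u=(\bar u_0,\dots,\bar u_T)$.

The cost gradients vanish at the zero rollout. So the linear part of $\Theta$ is unchanged if we replace $f$ by its linear part and $c^i$ by its quadratic part at the origin. For that game the expansion is exact, and the guide is $-K_Tx$ for every $\bar u$. Therefore

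$$\Theta(x,\bar u)=-K_Tx+O(|x|^2+|\bar u|^2). \tag{15}$$

Divide states and controls by $\alpha>0$, and costs by $\alpha^2$. This preserves (2) and (3), with the same $\rho$ and $\eta$. As $\alpha\to0$, the rescaled $g$ and $\ell^i$ converge to their linear and quadratic parts, uniformly with derivatives on bounded complex sets.

Apply the construction of Lemma 1 to this limit, with $X=\{0\}$ and with strict inequality in the contraction bound. The inclusions and the contraction bound persist under small perturbations. One choice of $(\Omega,r,C,H)$ therefore works for all small $\alpha$.

For $\|\delta\|<r$, the rescaled rollouts are uniformly bounded. By (15), $\|\mathcal P(\delta)\|=O(\alpha)$ uniformly in $\delta$. The function $\mathcal P(\delta)(x)$ is holomorphic in $x$ and along complex lines in $\delta$. It is real for real arguments, and it vanishes at $x=0$ when $\delta$ does. Cauchy's estimate gives $\operatorname{Lip}\mathcal P=O(\alpha)$ on $\{\|\delta\|\le r/2\}$. For small $\alpha$, the hypotheses hold with $\mu=1/2$ and $s'=r/(128H)$. ∎

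### E. Proof of Proposition 1

Choose disjoint open intervals $I_j\subset(1/2,1)$ and points $y_j\in I_j$. The intervals $2^{-t}I_j$ are pairwise disjoint over all $t$ and $j$.

For even $j$, let $h_j$ be $4^{j^2}(x-2^{-j}y_j)^j$ times a nonnegative smooth cutoff that equals one near $2^{-j}y_j$ and is supported in $2^{-j}I_j$. Rescaling the cutoff to width $a$ gives $\|h_j\|_{C^{j-1}}=O(a)$ for fixed $j$. We may therefore arrange that $\|h_j\|_{C^{j-1}}\le2^{-j}$. Let $h$ be the sum of the $h_j$ over even $j\ge j_0\ge2$. It is nonnegative and $C^\infty$, and it is as small in $C^k$ as desired when $j_0$ is large.

By symmetry, both agents have the same deviation $\delta_k$, and the closed-loop map is $G_k(x)=x/2+2\delta_k(x)$. Write the guided value as $x^2+Y_k(x)$. On trajectories converging to $0$, the Bellman equation and (3) give

$$Y_k=\sum_{t\ge0}\psi_k\circ G_k^t,\qquad\psi_k=h+x\delta_k+(5+\rho)\delta_k^2,$$

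$$\delta_{k+1}=\big(1-\eta(6+2\rho)\big)\delta_k-\eta\,Y_k'\circ G_k . \tag{16}$$

Fix an even $j\ge j_0$ and put $x_t=2^{-t}y_j$. Say that a function has *type* $(d,a)$ if it is smooth near every $x_t$ and is

- $O(|x-x_t|^d)$ at $x_t$ for $t<d$;
- $a(x-x_d)^d+O(|x-x_d|^{d+1})$ at $x_d$;
- $O(|x-x_t|^{d+1})$ at $x_t$ for $t>d$.

We claim that, for $1\le k\le j$, the iterate $\delta_k$ vanishes on $2^{-t}I_j$ for all $t\ge j$ and has type $(j-k,a_k)$ for some $a_k$.

For $k=1$, we have $\delta_1(x)=-\eta Y_0'(x/2)$ with $Y_0(x)=\sum_th(2^{-t}x)$. The claim holds with $a_1=-\eta j2^{-(j-1)}4^{j^2}$.

Suppose that it holds for some $k<j$, and put $d=j-k$. Then $G_k(x_t)=x_{t+1}$. On $2^{-t}I_j$ with $t>j$, we have $G_k(x)=x/2$ and $\psi_k=0$. Hence $Y_k$ vanishes on these intervals and is a finite sum of smooth functions near every $x_t$. In particular, $\delta_{k+1}$ is defined near every $x_t$ and vanishes on $2^{-t}I_j$ for $t\ge j$.

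Since $j\ge d+1$ and $2d\ge d+1$, both $\psi_k$ and $Y_k$ have type $(d,x_da_k)$. If $d\ge2$, then $G_k'(x_{d-1})=1/2$. By (16), $\delta_{k+1}$ has type $(d-1,a_{k+1})$ with

$$a_{k+1}=-\eta\,d\,2^{-(d-1)}x_d\,a_k .$$

This formula also holds for $d=1$, where no derivative of $G_k$ enters. The claim follows.

Multiplying the factors gives

$$|\delta_j(y_j)|=|a_j|=\eta^j\,j!\,2^{-j(j-1)}\,y_j^{j-1}\,4^{j^2}\ge\eta^j2^{j^2}. \qquad∎$$

### F. Proof of Proposition 2

Divide the guided costs by $1+\rho$ and put $\nu=1/(1+\rho)$. With $G=\bar A_K$, the equilibrium equations become

$$E^i(K,\nu):=K^i-B^{i\top}P^iG=0,\qquad P^i=G^\top P^iG+K^{i\top}K^i+\nu I .$$

The map $E$ is analytic in $(K,\nu)$ wherever $G$ is stable. At $\nu=0$ and the stated gains, $G=\operatorname{diag}(1/2,-1/2)$ and $P^i=3\mathbf e_i\mathbf e_i^\top$. Hence $E=0$ there.

Take $dK^1=(k_1,k_2)$ and $dK^2=(k_3,k_4)$. Differentiating the Lyapunov equations gives

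$$dP^1=-\begin{bmatrix}16k_3/3&8k_4/5\\8k_4/5&0\end{bmatrix},\qquad dP^2=\begin{bmatrix}0&8k_1/5\\8k_1/5&16k_2/3\end{bmatrix}.$$

It follows that

$$D_KE=\begin{bmatrix}4&0&20/3&16/15\\0&4&0&16/5\\16/5&0&4&0\\16/15&20/3&0&4\end{bmatrix}.$$

The two planes $(k_3,k_4)=\pm(k_2,k_1)$ are invariant and complementary. The determinants of the restrictions are $-16/15$ and $-48/5$. So $D_KE$ is invertible and has a negative eigenvalue.

The implicit function theorem now gives a nearby stabilizing solution for every small $\nu>0$. It is an equilibrium by Section III-B. As $\nu\to0$, we have $\Sigma_K\to\frac43I$, so $\nu$ times the Jacobian of (5) tends to $\frac83D_KE$. For large $\rho$, that Jacobian therefore has an eigenvalue with negative real part. ∎
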